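\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\qedbox}{\hfill{\small$\blacksquare$}}

\title{On the Hybrid Observer-based Stabilization of a Non-uniformly
Observable System: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maghenem, Pasillas-L\'epine, Lor\'ia, and Aguado-Rojas proposed a hybrid
output-feedback controller for a planar model of braking dynamics whose
target equilibrium is unobservable. We give a short, elementary proof of
their main theorem, on the invariant half-plane that they consider and for
bounded initial estimation errors. It covers convergence (when the
prescribed error levels tend to zero), the overshoot bound (when the first
cycle is selected from the bound on the initial error), well-posedness, and
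the uniform non-Zeno property. The proof rests on one observation: between
two reversals of the reference the output changes sign at most once, so the
estimation error contracts by a factor that is fixed within each cycle. The
control gain that we obtain is explicit and depends on the initial
conditions only through the bound on the estimation error. One correction is
needed. The hybrid model printed in the arXiv version does not reproduce the
initialization step of the algorithm, and some of its solutions never leave
that step. We prove convergence for all its other solutions, and for all
solutions when the step is implemented as the algorithm describes it.
\end{abstract}

\section{Introduction}

When observability is lost at the target, a controller that drives the state
to the target also deprives its observer of information. Remedies include
perturbing the feedback law \cite{BGSS} and, if the singularities lie away
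from the target, alternating between observation and stabilization
\cite{BS}. This note concerns the system
\begin{equation}\label{plant}
\dot z_1=-az_1z_2+u,\qquad \dot z_2=(cz_2+d)z_1,\qquad a,c,d>0,
\end{equation}
in which only $z_1$ is measured. It models the extended braking stiffness of
a tire \cite{Hoang}. Nothing can be learned about $z_2$ while $z_1=0$. The
sign of $cz_2+d$ is invariant, so we work throughout in the half-plane
$z_2>-d/c$, which contains the origin.

A switched observer for \eqref{plant} was designed in \cite{Hoang}; see also
\cite{Aguado}. In \cite{MPLA}, it is combined with a reference for $z_1$
that alternates in sign and is halved at the end of each of a succession of
cycles. Theorem~1 of \cite{MPLA} asserts semiglobal convergence, a bound on
the overshoot, and the uniform absence of Zeno behavior. Its proof uses
comparison systems to bound, from above and from below, the duration of each
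phase of an oscillation. These bounds verify a dwell-time hypothesis, from
which exponential decay of the estimation error is derived with the
output-injection technique of \cite{Hespanha}. A journal version appeared as
\cite{MPLA-TAC}. We have not had access to its full text, so our comparisons
and corrections refer to \cite{MPLA} only.

Our contribution is a proof that needs none of that construction. To show
that a cycle ends, it suffices to measure time by $\int|z_1|$. In that
clock, an oscillation has a minimal length because the estimate of $z_2$
must cross a fixed band, and $z_1$ keeps its sign during at least half of
that length. This contracts the estimation error. The remaining estimates
come from one variation-of-constants formula and from Rolle's theorem. The
only theorem on hybrid or switched systems that we invoke is the standard
criterion for well-posedness \cite{GST}.

Several ingredients are due to others. The common Lyapunov function and the
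clock $\int|z_1|$ come from \cite{Hoang,Aguado}. Contraction on intervals
without switching is a familiar device for non-strict Lyapunov functions
\cite{Hespanha,BaldeJouan,Serres}, and the count of zeros is de la Vall\'ee
Poussin's \cite{dlVP}. From \cite{MPLA} we retain the check of
well-posedness and the ideas of bounding the length of cycles and
oscillations from below, and of attributing the overshoot of $z_2$ to the
lag of $z_1$ behind its reference.

Read literally, the convergence statement in \cite{MPLA} fails when the
controller starts in its initialization cycle. Section~\ref{sec:ex} gives a
counterexample. Our theorem therefore treats both the printed model and the
algorithm that it was meant to represent.

\section{Switched observer}\label{sec:obs}

The observer of \cite{Hoang} is
\begin{align*}
\dot{\hat z}_1&=-az_1\hat z_2+u+k_1(z_1)z_1(z_1-\hat z_1),\\
\dot{\hat z}_2&=(c\hat z_2+d)z_1+k_2(z_1)z_1(z_1-\hat z_1),
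\end{align*}
where $k_n(z_1)=k_n^\pm$ if $\pm z_1>0$, and $k_n(0)=0$. (The term $u$ is
misprinted as $-u$ in \cite{MPLA}.) The conditions imposed on the gains in
\cite{MPLA} amount to
\[
p:=k_1^+-c=c-k_1^->0,\qquad q:=-(ck_1^++ak_2^+)=-(ck_1^-+ak_2^-)>0 .
\]
The error $\tilde z:=\hat z-z$ is a solution of
\begin{equation}\label{err}
\dot w=|z_1|A(z_1)w,\qquad
A(z_1):=A_\pm:=\pm\begin{bmatrix}-k_1^\pm&-a\\-k_2^\pm&c\end{bmatrix}
\quad\text{if }\pm z_1>0,
\end{equation}
with $A(0):=0$. Let $V(w):=w^\top Pw$, where
\[
P:=\frac1{2pq}\begin{bmatrix}q+c^2&ac\\ac&a^2\end{bmatrix}>0,
\qquad\text{so that}\qquad
PA_\pm=\frac1{2p}\begin{bmatrix}-p&\mp a\\ \pm a&0\end{bmatrix}.
\]
Then, along \eqref{err},
\begin{equation}\label{Vdot}
\dot V=-|z_1|\,w_1^2 .
\end{equation}
This $P$ is the matrix used in \cite{MPLA}, since $A_\pm$ are Hurwitz and
their Lyapunov equations have a unique solution. It is not diagonal, so its
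eigenvalues satisfy $\lambda_m<\lambda_M$. We set
$\gamma:=\sqrt{\lambda_M/\lambda_m}>1$.

\begin{lemma}\label{lem:obs}
Let $z_1$ be continuous on $[t',t]$, let $L:=\int_{t'}^t|z_1|$, and let $w$
solve \eqref{err}.
\begin{itemize}
\item[(a)] $e^{-L/\lambda_m}V(w(t'))\le V(w(t))\le V(w(t'))$. In particular,
$|w(t)|\le\gamma|w(t')|$.
\item[(b)] For each $\ell>0$ there is $\rho(\ell)<1$, independent of $z_1$
and $w$, such that $V(w(t))\le\rho(\ell)V(w(t'))$ whenever $L\ge2\ell$ and
$z_1$ has at most one zero in $[t',t]$.
\end{itemize}
\end{lemma}

The lemmas are proved in the Appendix.

\section{Observer-based Hybrid Controller}\label{sec:algo}

We recall the controller of \cite{MPLA}. Fix $z_{in}^*>0$ and numbers
$h(i)\in(0,1)$, $i\in\mathbb N=\{0,1,\dots\}$. Put
\[
r_i:=2^{-i}z_{in}^*,\qquad \theta_i:=2^{-i}d/c,\qquad
g(0):=1,\qquad g(i):=h(1)\cdots h(i).
\]
During Cycle $i$ the reference is $z^*:=sr_i$, with $s\in\{-1,1\}$, and the
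control is $u:=az_1\hat z_2-k(z_1-z^*)$. This yields
\begin{equation}\label{z1}
\dot z_1=-(k+\nu a\tilde z_2)(z_1-z^*)+a\tilde z_2z^*
\end{equation}
with $\nu=-1$. The flow map in \cite{MPLA} is written with $\nu=1$, and we
allow either value.

The controller also integrates a clock $\tau$ and a matrix $\Phi$,
\begin{equation}\label{clock}
\dot\tau=|z_1|,\qquad \dot\Phi=|z_1|A(z_1)\Phi,
\end{equation}
which equal $0$ and $I$ at the instant $t_i$ when Cycle $i$ starts. Thus,
$\tilde z=\Phi\tilde z(t_i)$ during that cycle. The cycle is allowed to end
only if $|\Phi^\top P\Phi|\le\lambda_mh(i)^2$, that is, if
\begin{equation}\label{test}
V(\Phi w)\le\lambda_mh(i)^2|w|^2\qquad\forall w\in\mathbb R^2 .
\end{equation}
Take for $w$ a unit eigenvector of $P$ for $\lambda_M$. By
Lemma~\ref{lem:obs}(a), the test \eqref{test} requires
$\lambda_Me^{-\tau/\lambda_m}\le\lambda_mh(i)^2$, hence
\begin{equation}\label{taumin}
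\tau\ge2\lambda_m\ln\big(\gamma/h(i)\big)\ge\tau^*:=2\lambda_m\ln\gamma>0 .
\end{equation}

\noindent\textit{\underline{Initialization step} ($i=0$):} The reference is
held constant until \eqref{test} holds, and then Cycle $1$ starts. This is
the step described in \cite[Section 3]{MPLA}, with \eqref{test} certifying
that the error has decreased enough.

\smallskip
\noindent\textit{\underline{$i$th cycle} ($i\ge1$):} The sign $s$ is changed
when
\begin{equation}\label{Dc}
s\hat z_2\ge\theta_i .
\end{equation}
We call this jump a \emph{reversal}. The next cycle starts when
\begin{equation}\label{Dnc}
-\theta_i\le s\hat z_2\le0\quad\text{and \eqref{test} holds.}
\end{equation}

\begin{remark}\label{rmk:init}
In \cite{MPLA}, a constant $\varepsilon>0$ and a bound $\tilde R$ on the
initial error are given, and $h(0)=\varepsilon/(\gamma\tilde R)$. The first
cycle has index $\iota_o(\tilde R)$, where $\iota_o(\delta)$ is the largest
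$i\ge1$ such that $\gamma\delta\le\varepsilon g(i-1)$, or $0$ if no $i$
satisfies this inequality. Note that $h(0)$ is used only in the latter case,
and then $h(0)<1$. If $g(i)\to0$, then $\iota_o(\delta)$ is finite and tends
to infinity as $\delta\to0$. Otherwise, it is undefined for small $\delta$.
Below we allow any initial index and sign.
\end{remark}

\section{Main Statement}\label{sec:main}

We use the framework of \cite{GST}, with state
\[
x:=(\tau,i,s,z,\tilde z,\Phi)\in\mathcal X:=\mathbb R_{\ge0}\times\mathbb N
\times\{-1,1\}\times\mathbb R\times(-d/c,\infty)\times\mathbb R^2\times
\mathbb R^{2\times2}.
\]
Compared with \cite{MPLA}, $z^*$ is encoded by $(i,s)$, and $\Phi$ is listed
among the states because the jump set depends on it. The flow map is given
by \eqref{z1}, \eqref{clock}, the second equation in \eqref{plant}, and
\eqref{err} for $\tilde z$; the variables $i$ and $s$ do not flow. The jump
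set is $D:=D_c\cup D_{nc}$, where $D_c$ is defined by \eqref{Dc} and
$D_{nc}$ by \eqref{Dnc}. On $D_c$ we set $s^+=-s$, and on $D_{nc}$ we set
$(\tau,i,\Phi)^+=(0,i+1,I)$. No other variable jumps. The flow set $C$ is
the closure of $\mathcal X\setminus D$ in $\mathcal X$, so a solution cannot
flow through the interior of $D$.

We consider two systems, which differ only when $i=0$:
\begin{itemize}
\item $\mathcal H$ implements the initialization step: for $i=0$, the set
$D_c$ is empty and $D_{nc}$ is defined by \eqref{test} alone;
\item $\mathcal H^\circ$ uses \eqref{Dc} and \eqref{Dnc} for $i=0$ as well.
This is the model printed in \cite[Section 4]{MPLA}.
\end{itemize}

\begin{theorem}\label{thm}
Let $R,\tilde R>0$ and
\begin{equation}\label{gain}
k\ge4a\gamma\tilde R .
\end{equation}
Consider the maximal solutions of $\mathcal H$ or of $\mathcal H^\circ$ that
start in $\mathcal X$ with $\tau_o=0$, $\Phi_o=I$, $|z_o|\le R$,
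$|\tilde z_o|\le\tilde R$, and any $(i_o,s_o)$. They are complete, and the
following hold.
\begin{itemize}
\item[(i)] If $g(i)\to0$, then $(z,\tilde z)(t,j)\to0$ as $t+j\to\infty$,
for every solution of $\mathcal H$ and for every solution of
$\mathcal H^\circ$ that does not remain in Cycle $0$ forever. The latter
include all solutions with $i_o\ge1$.
\item[(ii)] Let $\iota:(0,\infty)\to\mathbb N$ satisfy
$\iota(\delta)\to\infty$ as $\delta\to0$. There exist $\kappa\in\mathcal K$
and $\delta^*>0$ such that, if $\delta\in(0,\delta^*)$,
$|\tilde z_o|\le\delta$, and $i_o\ge\iota(\delta)$, then
$|(z,\tilde z)|_\infty\le\kappa(|z_o|+\delta)$.
\item[(iii)] Both systems are well posed. There exists $T>0$, independent of
the solution and of $i_o$, such that at most $11$ jumps occur in any time
interval of length $T$.
\end{itemize}
\end{theorem}

The three items are those of \cite[Theorem 1]{MPLA}. The proof of Item (ii)
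given there starts the controller in Cycle $\iota_o(\delta)$, which is our
case $\iota=\iota_o$. As in \cite{MPLA}, Items (ii) and (iii) do not require
$g(i)\to0$. In Section~\ref{sec:ex} we show that neither the proviso on
$\mathcal H^\circ$ in Item (i) nor the dependence of $i_o$ on $\delta$ in
Item (ii) can be dropped.

\subsection*{Proof of Theorem \ref{thm}}

We omit the jump counter from the notation, and we call \emph{swing} the
interval of flow between two consecutive reversals of the same cycle. By
Lemma~\ref{lem:obs}(a), $|\tilde z|\le\gamma|\tilde z_o|\le\gamma\tilde R$
at all times. Let
\[
M:=2d+\gamma\tilde R\max\{|k_2^+|,|k_2^-|\}.
\]

\begin{lemma}\label{lem:z1}
Along any solution considered in Theorem~\ref{thm}, the following hold.
\begin{itemize}
\item[(a)] For $t'\le t$ there is $\phi\in(0,e^{-k(t-t')/2}]$ such that
\begin{equation}\label{up}
|z_1(t)|\le\phi\,|z_1(t')|+2(1-\phi)|z^*(t')|
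\end{equation}
and, if $s$ has the same value during all flows between $t'$ and $t$,
\begin{equation}\label{low}
s\,z_1(t)\ge\phi\,s\,z_1(t')+\tfrac12(1-\phi)|z^*(t)| .
\end{equation}
In particular, $z_1$ has at most one zero on each interval of flow.
\item[(b)] During a swing of Cycle $i$, $s\hat z_2$ crosses
$[-\theta_i,\theta_i]$ and $\tau$ increases by at least $2\theta_i/M$.
\end{itemize}
\end{lemma}

By \eqref{up}, $|z_1|\le\bar z:=\max\{R,2z_{in}^*\}$. Hence $z_1$,
$\tilde z$, and $\Phi$ are bounded, while $\tau$ and $\ln(cz_2+d)$ have
bounded derivatives, so no flow blows up or leaves $\mathcal X$ in finite
time. A solution can jump from any point of $D$, into $\mathcal X$, and it
can flow from any point of the relatively open set $\mathcal X\setminus D$.
Therefore, maximal solutions are complete.

The next lemma, which combines Lemmas~\ref{lem:obs} and~\ref{lem:z1}, is the
heart of the proof. The one after it controls the unmeasured state.

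\begin{lemma}\label{lem:end}
Every cycle with $i\ge1$ ends, and so does Cycle $0$ of $\mathcal H$.
\end{lemma}

\begin{lemma}\label{lem:z2}
Suppose that $|z_2(t')|\le m$ and that, from $t'$ on, $i\ge1$, $|z_1|\le Z$,
and $\theta_i+|\tilde z_2|\le m$. Then
\begin{equation}\label{z2}
|z_2(t)|\le m+(m+d/c)\big(e^{2cZ/k}-1\big)\qquad\forall t\ge t'.
\end{equation}
\end{lemma}

\underline{\textit{Proof of item (i):}}
By Lemma~\ref{lem:end}, $i\to\infty$. By \eqref{taumin}, each cycle lasts at
least $\tau^*/\bar z$, so $t_i\to\infty$. The test \eqref{test} gives
\[
V(\tilde z(t_{i+1}))\le\lambda_mh(i)^2|\tilde z(t_i)|^2
\le h(i)^2\,V(\tilde z(t_i)).
\]
Since $g(i)\to0$ and $V(\tilde z)$ is nonincreasing, $\tilde z\to0$. Next,
\eqref{up} with $t'=t_i$ gives $\limsup_{t\to\infty}|z_1(t)|\le2r_i$ for
every $i\ge i_o$, so $z_1\to0$. Finally, for $i\ge\max\{1,i_o\}$ we have
$|\hat z_2(t_{i+1})|\le\theta_i$ by \eqref{Dnc}. Thus, Lemma~\ref{lem:z2}
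applies with
\[
t'=t_{i+1},\qquad m=\theta_i+\sup_{t\ge t_{i+1}}|\tilde z_2(t)|,\qquad
Z=\sup_{t\ge t_{i+1}}|z_1(t)| .
\]
Both $m$ and $Z$ tend to zero as $i\to\infty$, so $z_2\to0$.

\medskip
\underline{\textit{Proof of item (ii):}}
Choose $\delta^*$ such that $\iota\ge1$ on $(0,\delta^*)$. Let
$\eta:=|z_o|+\delta+2^{-i_o}$ and $N:=\max\{\gamma,2z_{in}^*,d/c\}$. At all
times, $|\tilde z|\le\gamma\delta\le N\eta$ and, by \eqref{up},
$|z_1|\le N\eta$. Also, $|z_{2o}|\le N\eta$ and
$\theta_i+|\tilde z_2|\le N\eta$. Lemma~\ref{lem:z2}, with $t'=0$ and
$m=Z=N\eta$, yields
\[
|(z,\tilde z)|_\infty\le\kappa_o(\eta)
:=3N\eta+(N\eta+d/c)\big(e^{2cN\eta/k}-1\big),
\qquad\kappa_o\in\mathcal K .
\]
The function $\delta\mapsto2^{-\iota(\delta)}$ is bounded and tends to zero
with $\delta$, so it is majorized by some $\chi\in\mathcal K$. The claim
follows with $\kappa(v):=\kappa_o(v+\chi(v))$.

\medskip
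\underline{\textit{Proof of item (iii):}}
A hybrid system is well posed if its flow and jump sets are closed and its
flow and jump maps are single-valued and continuous on these sets
\cite[Assumption 6.5 and Theorem 6.30]{GST}. Here, $C$, $D_c$, and $D_{nc}$
are closed in $\mathcal X$, which is itself a closed set when $\ln(cz_2+d)$
is used as a coordinate in place of $z_2$. The flow map is continuous. So is
the jump map, because $D_c\cap D_{nc}=\emptyset$.

We now count jumps. While $\pm z_1>0$, the vector $\xi:=(z_2,\tilde z,1)$
satisfies $d\xi/d\tau=B_\pm\xi$ for a constant $4\times4$ matrix $B_\pm$.
Write the characteristic polynomial of $B_\pm$ as
$\lambda^4-\sum_{n=0}^3b_n^\pm\lambda^n$, let
$b:=1+\max_\pm\sum_n|b_n^\pm|$, and fix
\[
0<T<\min\Big\{\frac{\tau^*}{\bar z},\ \frac{d}{cMz_{in}^*},\
\frac1{b\bar z}\Big\}.
\]
By \eqref{taumin}, an interval of length $T$ contains at most one change of
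cycle. It remains to show that it contains at most five reversals of any one
Cycle $i$. Let $t'$ be the first zero of $z_1$ in the part of that cycle
which lies in the interval, with $t':=\infty$ if there is none.

\begin{enumerate}
\item From $t'$ on, $|z_1|\le2r_i$ by \eqref{up}. By Lemma~\ref{lem:z1}(b),
a swing then lasts at least $\theta_i/(Mr_i)=d/(cMz_{in}^*)>T$. So at most
one of the reversals occurs at or after $t'$.

\item Suppose that five reversals occur before $t'$. From the first to the
fifth, $z_1$ has a fixed sign, and $\hat z_2$ is a function $\psi$ of $\tau$
on an interval of length $L\le\bar zT<1/b\le1$. Since $\psi$ is linear in
$\xi$, the Cayley--Hamilton theorem gives
$\psi^{(4)}=\sum_{n=0}^3b_n^\pm\psi^{(n)}$. There is a zero of $\psi$ inside
each of the four swings so, by Rolle's theorem, each of $\psi$, $\psi'$,
$\psi''$, $\psi'''$ vanishes somewhere. In the supremum norm, it follows
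that $\|\psi^{(n)}\|\le L\|\psi^{(n+1)}\|$, and therefore
$\|\psi^{(n)}\|\le L\|\psi^{(4)}\|$, for $n\le3$. Hence
$\|\psi^{(4)}\|\le bL\|\psi^{(4)}\|$. As $bL<1$, this forces
$\psi^{(4)}\equiv0$ and then $\psi\equiv0$. But $|\psi|\ge\theta_i$ at a
reversal, a contradiction.
\end{enumerate}
The total is at most $5+1+5=11$ jumps. \qedbox

\section{Two counterexamples}\label{sec:ex}

The first example shows that the printed model $\mathcal H^\circ$ may stall
in Cycle $0$, whatever the gain $k>0$. Fix $\varepsilon$ as in
Remark~\ref{rmk:init} and let $R\ge d/c$. Take $\tilde R$ so large that
$h(0)=\varepsilon/(\gamma\tilde R)<1$ and
\begin{equation}\label{large}
2\lambda_m\ln\big(\gamma/h(0)\big)>(\ln2)/c .
\end{equation}
The initialization in \cite{MPLA} prescribes $i_o=0$ and $s_o=1$. Start from
$z_o=(0,d/c)$ and $\tilde z_o=0$, so that $\tilde z\equiv0$. This state lies
in $D_c$. After the reversal, $s=-1$ and the flow is
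\[
z_1=-z_{in}^*\big(1-e^{-kt}\big),\qquad
\hat z_2=z_2=\frac dc\big(2e^{-c\tau}-1\big).
\]
It never meets $D_c$, which would require $z_2\le-d/c$. Nor does it meet
$D_{nc}$. Indeed, this would require $z_2\ge0$, that is, $\tau\le(\ln2)/c$,
and \eqref{test} fails for such $\tau$ by \eqref{taumin} and \eqref{large}.
The solution flows forever and $z\to(-z_{in}^*,-d/c)$. Thus, Item (i) of
\cite[Theorem 1]{MPLA} does not hold for the printed model without a
proviso.

The proviso in Theorem~\ref{thm} excludes no convergent solution. If a
solution remains in Cycle $0$, then either $|\hat z_2|\ge d/c$ at infinitely
many reversals, or $\liminf|z_1|\ge z_{in}^*/2$ by \eqref{low}.

The second example concerns Item (ii). If $i_o$ were kept fixed as
$\delta\to0$, the bound would force the solution from $z_o=\tilde z_o=0$ to
satisfy $z\equiv0$. However, that solution starts by flowing, with
$\dot z_1(0)=kz^*\neq0$.

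\section{Discussion and Future Work}

The proof shows that two features of the original design can be dispensed
with. The gain \eqref{gain} need not depend on $R$. Moreover, the estimation
error need not be small when Cycle $1$ begins, so the initialization step,
and with it the defect of $\mathcal H^\circ$, can be avoided by always
taking $i_o\ge1$. On the other hand, we do not reprove the explicit
exponential estimate in \cite[Lemma 1]{MPLA}, which the theorem does not
need, and we give no rate of convergence. Such a rate, and the effect of
measurement noise, are natural questions for further study.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:obs}}

Item (a) follows from \eqref{Vdot} and $0\le w_1^2\le V(w)/\lambda_m$.

For Item (b), let
\[
\rho(\ell):=\max_\pm\ \max_{V(w)=1}V\big(e^{\ell A_\pm}w\big)\le1 .
\]
If $\rho(\ell)=1$ then, by \eqref{Vdot}, some nonzero solution of
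$w'=A_\pm w$ has $w_1\equiv0$ on $[0,\ell]$. The first row of $A_\pm$ gives
$aw_2\equiv0$, a contradiction. So $\rho(\ell)<1$. Now, if $L\ge2\ell$ and
$z_1$ has at most one zero, there is a subinterval of $[t',t]$ on which
$z_1$ does not change sign and $\int|z_1|=\ell$. Across it, $w$ is
multiplied by $e^{\ell A_+}$ or $e^{\ell A_-}$. Elsewhere, $V(w)$ does not
increase. \qedbox

\subsection{Proof of Lemma \ref{lem:z1}}

(a) By \eqref{gain}, $a|\tilde z_2|\le k/4$. Hence \eqref{z1} reads
\[
\dot z_1=-\alpha(z_1-\beta z^*),\qquad
\alpha:=k+\nu a\tilde z_2\ge\frac k2,\qquad
\beta:=1+\frac{a\tilde z_2}{\alpha}\in\Big[\frac12,2\Big].
\]
With $\phi:=\exp(-\int_{t'}^t\alpha)$, variation of constants gives
\[
z_1(t)=\phi\,z_1(t')+\int_{t'}^t\alpha(v)e^{-\int_v^t\alpha}\,
\beta(v)z^*(v)\,dv .
\]
The weight multiplying $\beta z^*$ is positive and has integral $1-\phi$.
Since $|z^*|$ is nonincreasing, \eqref{up} and \eqref{low} follow. If
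$z_1(t')=0$, then \eqref{low} gives $sz_1(t)>0$ at all later instants of the
same interval of flow.

(b) By \eqref{Dc}, $s\hat z_2\le-\theta_i$ just after a reversal and
$s\hat z_2\ge\theta_i$ just before the next one. While
$|\hat z_2|\le\theta_i\le d/c$, we have
\[
|\dot{\hat z}_2|=|z_1|\,\big|c\hat z_2+d-k_2(z_1)\tilde z_1\big|
\le M\dot\tau .
\]
So crossing $[-\theta_i,\theta_i]$ increases $\tau$ by at least
$2\theta_i/M$. \qedbox

\subsection{Proof of Lemma \ref{lem:end}}

Suppose that a complete solution remains in Cycle $i$. There are two cases.
If there are infinitely many reversals, there are infinitely many swings,
and $\tau$ increases by at least $2\theta_i/M$ during each. If there are
finitely many, the last interval of flow is unbounded and
$\liminf sz_1\ge r_i/2$ by \eqref{low}. That interval can then be cut into
infinitely many pieces, on each of which $\tau$ increases by $2\theta_i/M$.

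On each swing or piece, $z_1$ has at most one zero. By Lemma~\ref{lem:obs},
$V(\Phi w)$ is thus multiplied infinitely often by at most
$\rho(\theta_i/M)<1$, and it never increases. Hence $\Phi\to0$.
Consequently, $\tilde z\to0$ and, eventually,
$|\Phi^\top P\Phi|<\lambda_mh(i)^2$. In Cycle $0$ of $\mathcal H$, this
places the solution in the interior of $D$, where it cannot flow, a
contradiction.

Now let $i\ge1$. In the first case, a sufficiently late swing passes through
$s\hat z_2=-\theta_i/2$, at an interior point of $D_{nc}$. In the second
case, $\frac{d}{dt}\ln(cz_2+d)=cz_1$ shows that $z_2\to+\infty$ if $s=1$ and
$z_2\to-d/c$ if $s=-1$. Then $\liminf s\hat z_2\ge d/c>\theta_i$, so the
solution flows in the interior of $D_c$. Both conclusions are impossible.
\qedbox

\subsection{Proof of Lemma \ref{lem:z2}}

Suppose that $\sigma z_2(t)>m$ for some $\sigma\in\{-1,1\}$, and let
$t''\in[t',t)$ be the last instant before $t$ at which $\sigma z_2=m$. On
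$(t'',t]$ we have $\sigma\hat z_2>\theta_i$. Flowing requires
$s\hat z_2\le\theta_i$, so $s=-\sigma$ during all flows in that interval. By
\eqref{low}, $\sigma z_1(v)\le Ze^{-k(v-t'')/2}$ for $v\in[t'',t]$, whence
\[
Y:=c\int_{t''}^t\sigma z_1\le\frac{2cZ}{k}.
\]
Integrating the second equation in \eqref{plant} gives
$z_2(t)+d/c=(z_2(t'')+d/c)e^{\sigma Y}$, that is,
\[
\sigma z_2(t)-m=\big(z_2(t'')+d/c\big)\,\sigma\big(e^{\sigma Y}-1\big).
\]
Since $0<z_2(t'')+d/c\le m+d/c$ and $\sigma(e^{\sigma Y}-1)\le e^Y-1$, we
obtain \eqref{z2}. \qedbox

\end{document}
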